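# Smoothing photon-limited images on all polygons at once in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Summary.** Multiscale smoothers of photon counts gain precision by tying together the intensities of neighbouring pixels. We construct a randomized estimator that adapts to ties on every polygon simultaneously. For an image of $N$ pixels with arbitrary non-negative intensities, it needs $O(N\log^4N)$ arithmetic operations and no tuning. With probability at least $1-1/N$, for every polygon with $m$ edges, its squared Hellinger error on the pixels lying wholly inside is at most a constant times the Kullback–Leibler error of the best constant on the polygon, plus $O(m\log^5N)$. Nothing is assumed about the rest of the image. A second version competes in squared error with polynomials, or any fixed linear model, on every polygon where the intensity is below a chosen level. Both results follow from a general theorem on families of overlapping regions that are built recursively along one partition of the image. In contrast, the cycle-spun Chinese restaurant process smoother, with any fixed smoothing parameters, has expected squared error at least of order $N^{1/2}/\log^3N$ on some parallelogram of constant intensity.

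*Keywords*: Denoising; Multiscale models; Oracle inequality; Poisson noise; Sleeping experts; Spatial adaptation

## 1. Introduction

When few photons are recorded, a structure in an image becomes visible only after the counts of its pixels have been pooled. An observer who knew the outline of the structure would pool exactly those pixels. The observer's error would then depend neither on the orientation or thinness of the structure nor on what lies outside it. This paper asks whether a fast method can match that observer on all outlines at once.

White and Ghosal (2011) described structure through ties between neighbouring intensities. They generated the ties by a Chinese restaurant process (CRP) within each parent–child group of a quad tree. Their smoother is fast and automatic, but a long thin structure meets many groups and its tie must be rediscovered in each. Wedgelets (Donoho, 1999), platelets (Willett and Nowak, 2003) and curvelets (Candès and Donoho, 2004) allow oblique edges. Their standard risk bounds, like those of Kolaczyk and Nowak (2004), concern the total error over the image, and so say little about a faint structure in a complicated field. Adaptation to homogeneous neighbourhoods of unknown shape was the aim of Polzehl and Spokoiny (2000). The difficulties of arbitrary triangulations were discussed by Donoho (2002).

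The closest earlier result is that of Chatterjee and Goswami (2022). For sub-Gaussian noise, they obtained oracle risk bounds on all subregions in nearly linear time, with complexity measured by axis-parallel rectangles. They used the sleeping experts method (Freund *et al.*, 1997), which also underlies multigroup learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022; Sun *et al.*, 2026). That method applies to any family of regions, but it visits every pixel of every region. Oblique structures require about $N$ strips of $N^{1/2}$ pixels each, so the cost becomes $N^{3/2}$. Deng *et al.* (2024) avoided listing the regions by calling an optimization oracle, with regret of square-root order. Fast methods are also known for detecting a single oblique object (Arias-Castro *et al.*, 2005).

We show that the regions need not be visited pixel by pixel. If they are built recursively along one partition of the image, simultaneous adaptation to ties costs one pass over the recursion per scale. Estimates move from parents to children, and a child may have several parents. A large region never sends an estimate directly to its pixels. It only votes, at each scale, for the parent that each of its descendants should follow. Regions that vote alike can be handled together, and each scale loses only an additive logarithmic term. To our knowledge, this gives the first nearly linear time estimator with a simultaneous oracle inequality over polygons.

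Several ingredients are known. We average predictions under an exponentially concave loss as in Kivinen and Warmuth (1999), and we store weights in factorized form as in Takimoto and Warmuth (2003). The order of computation resembles successive cancellation (Arıkan, 2009). Our strips are a variant of the recursive digital lines of Götz and Druckmüller (1996) and Brady (1998). The passage from likelihood to Hellinger error follows Barron and Cover (1991).

Section 2 describes the method and Section 3 proves the general theorem. Polygons are treated in Section 4. Section 5 gives the lower bound for the CRP smoother, and Section 6 concludes. A covering lemma is proved in Appendix A.

## 2. Model and methodology

### 2.1. Multiscale model with overlapping regions

Let $n=2^L$ with $L\ge2$, and let $N=n^2$. Pixel $z=(j,k)$, $1\le j,k\le n$, is the unit square with centre $z$. The counts $X_z\sim\text{Poisson}(\lambda_z)$ are independent, and the intensities $\lambda_z\ge0$ are arbitrary. Write
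$$K(\lambda,\theta)=\lambda\log(\lambda/\theta)-\lambda+\theta,$$
with $0\log0=0$. The letters $C$ and $c$ denote positive absolute constants. An arithmetic operation, square root, logarithm, exponential or binomial draw counts as one operation.

A *recursive partition* of depth $h$ has the whole image as its block at scale $0$ and the pixels as its blocks at scale $h$. Each block at scale $l<h$ is divided into an ordered list of sub-blocks at scale $l+1$. This orders the blocks of every scale lexicographically.

A *hierarchy* is a finite collection of nodes, each attached to a block, with two properties.

(a) Exactly one node is attached to each pixel.

(b) Every other node has one or more children, which are attached to distinct sub-blocks of its block.

A node stands for the set of pixels that descend from it, although distinct nodes may stand for the same set. The *size* $S$ of the hierarchy is the number of nodes plus the number of parent–child links.

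A quad tree has one node per block. Here a block may carry many overlapping nodes, and a node may have many parents. By property (b), however, a node $R$ has at most one descendant in each block. Its descendants therefore form a tree, and those at any one scale partition $R$.

### 2.2. Local models

Draw $X'_z\sim\text{binomial}(X_z,\frac12)$ independently and put $X''=X-X'$. Then $X'$ and $X''$ are independent Poisson images with intensity $\mu=\lambda/2$. We use one of two models for the *fit* on a node $v$.

(a) *Ties.* A fit is a constant $\theta>0$, with loss $\ell_v(\theta)=\sum_{z\in v}(\theta-X''_z\log\theta)$. We represent it by the coordinate $a=(|v|\theta)^{1/2}$ and define
$$T_v(Y)=\Big(\sum_{z\in v}Y_z\Big)^{1/2},\qquad \Delta(t,a)=a^2-t^2-2t^2\log(a/t),$$
where $\Delta(0,a)=a^2$. For this model put $d=1$.

(b) *Linear fits.* Let $V$ be a fixed $d$-dimensional space of images that contains the constants, such as the polynomials up to a given degree. A fit $a$ is the restriction to $v$ of a member of $V$. Its loss is $\ell_v(a)=\|X''-a\|_v^2$, where $\|\cdot\|_v$ is the Euclidean norm on $v$. Let $T_v(Y)$ be the least squares fit to $Y$ on $v$, and let $\Delta(t,a)=\|a-t\|_v^2$.

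In both models
$$\ell_v(a)=\inf\ell_v+\Delta\{T_v(X''),a\},\tag{1}$$
where the infimum is over fits. The losses are sums over pixels, so they are also defined for images that are not fits. All averages and projections below are taken in the coordinate $a$.

For $0<\alpha<1$, put $\kappa=\log(8dS/\alpha)$ and
$$\tau^2=\begin{cases}2\kappa&\text{for ties},\\ 4d(\Lambda+\kappa)\kappa&\text{for linear fits},\end{cases}\qquad \eta=\frac1{16\tau^2}.\tag{2}$$
Here $\Lambda>0$ is a chosen intensity level, which is needed only for linear fits.

Let $B_v$ be the closed ball of radius $\tau$ about $T_v(X')$, intersected with $[0,\infty)$ in the case of ties. Let $\Pi_v$ be the projection onto $B_v$. The *seed* $s_v$ is the right end point of $B_v$ for ties and the centre of $B_v$ for linear fits.

*Lemma 1.* For every $t\in B_v$,

(a) $\exp\{-\eta\Delta(t,\cdot)\}$ is concave on the fits in $B_v$,

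(b) $\Delta(t,\Pi_va)\le\Delta(t,a)$ for every fit $a$, and

(c) $\Delta(t,s_v)\le8\tau^2$.

*Proof.* Concavity holds if $\eta(\Delta')^2\le\Delta''$ along every line. For ties,
$$\Delta'=2(a-t)(a+t)/a,\qquad \Delta''=2(a^2+t^2)/a^2.$$
Since $(a+t)^2\le2(a^2+t^2)$, it suffices that $4\eta(a-t)^2\le1$. For linear fits it suffices that $2\eta\|a-t\|_v^2\le1$. Both conditions hold because $B_v$ has diameter at most $2\tau$.

For linear fits, assertions (b) and (c) are elementary properties of a ball. For ties, assertion (b) holds because $\Delta(t,\cdot)$ decreases up to $t$ and increases thereafter. Finally, $\Delta'\le4(a-t)$ for $a\ge t$, so $\Delta(t,s_v)\le2(s_v-t)^2\le8\tau^2$. ∎

### 2.3. The estimator

Call $R$ an *adviser* of $v$ if $v$ is $R$ or a descendant of $R$, and let $\mathcal A(v)$ be the set of advisers of $v$. Distinct nodes of one block have disjoint sets of advisers.

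Fits $q_v$ are computed in passes $l=0,1,\ldots,h$. At the start of pass $l$, every node $R$ of scale at most $l$ is given weight $\omega(R)=1$. The blocks of scale $l$ are then visited in order, and three steps are carried out for each node $v$ of the current block.

*Step 1*: each adviser makes a proposal. The node itself proposes $a(v,v)=s_v$. Any other adviser $R$ proposes
$$a(R,v)=\Pi_v(q_p|_v),$$
where $p$ is the parent of $v$ on the path from $R$, and $q_p|_v$ is the restriction to $v$ of the fit found for $p$ in the previous pass.

*Step 2*: set
$$q_v=\sum_{R\in\mathcal A(v)}\omega(R)\,a(R,v)\Big/\sum_{R\in\mathcal A(v)}\omega(R).\tag{3}$$

*Step 3*: with $t_v=\Pi_vT_v(X'')$, multiply the weight of each $R\in\mathcal A(v)$ by
$$\exp\big[\eta\,\Delta(t_v,q_v)-\eta\,\Delta\{t_v,a(R,v)\}\big].\tag{4}$$

The last pass gives an intensity $\hat\mu_z$ at each pixel. The estimator is $\hat\lambda=2\hat\mu$. For ties it is always positive.

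Induction on the pass and on the block shows that $q_v$ depends on $X''$ only through pixels that precede the block of $v$. In particular, $\hat\mu$ is *predictable*: $\hat\mu_z$ is a function of $X'$ and of the counts $X''$ at pixels before $z$.

### 2.4. Computation

The sums in equation (3) can be very long, but they need not be formed term by term.

*Lemma 2.* The estimator can be computed exactly in $O\{(h+1)S\}$ operations for ties and in $O\{(h+d^3)S\}$ operations for linear fits.

*Proof.* In pass $l$, traverse the recursive partition depth first, down to scale $l$. For a node $p$ of scale less than $l$, let $W(p)$ be the total weight of $\mathcal A(p)$ at the moment when the block of $p$ is entered. At that moment $\omega(p)=1$.

Inside this block, every $R\in\mathcal A(p)$ has the same descendants of scale $l$ as $p$ and makes the same proposals. Its weight is therefore multiplied by the same factors as the weight of $p$. Hence, throughout the visit to the block, the total weight of $\mathcal A(p)$ is $W(p)\,\omega(p)$.

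The set $\mathcal A(v)$ is the disjoint union of $\{v\}$ and the sets $\mathcal A(p)$ over the parents $p$ of $v$. On entering the block of $v$, we may thus compute
$$W(v)=1+\sum_pW(p)\,\omega(p).$$

If $v$ has scale $l$, then
$$q_v=\Big\{s_v+\sum_pW(p)\,\omega(p)\,a(p,v)\Big\}\Big/W(v),$$
and we multiply each $\omega(p)$ by its factor (4). If $v$ has a smaller scale, we first complete the visit to its block and then multiply each $\omega(p)$ by $\omega(v)$. In either case $\omega(p)$ is up to date before the next sub-block is entered. Each pass uses each node and each link a bounded number of times.

The sufficient statistics and Gram matrices of all nodes are obtained once, by adding over children. Proposals along a given link are evaluated in one pass only. This work takes $O(d^2)$ operations per link and $O(d^3)$ per node. ∎

## 3. Behaviour on a general hierarchy

We call a node $v$ *concordant* if $T_v(X'')\in B_v$, so that the two halves of the data agree on $v$. The next lemma is deterministic, and it requires nothing of the data outside $R$.

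*Lemma 3.* If $R$ and all its descendants are concordant, then
$$\ell_R(\hat\mu)\le\inf\ell_R+\Gamma,\qquad \Gamma=8\tau^2+16(h+1)\tau^2\log S.$$

*Proof.* The point $t_v$ and all proposals lie in $B_v$, whether or not $v$ is concordant. By lemma 1(a) and Jensen's inequality, step 3 does not increase the total weight of $\mathcal A(v)$. No weight can therefore exceed $S$ in any pass.

Let $R$ have scale $l_0$. For $l\ge l_0$, put $G_l=\sum_v\ell_v(q_v)$, where the sum is over the nodes $v$ of scale $l$ that $R$ advises. These nodes are concordant, so $t_v=T_v(X'')$. By equation (1), the bound on the final weight of $R$ in pass $l$ reads
$$G_l\le\sum_v\ell_v\{a(R,v)\}+\eta^{-1}\log S.$$

For $l=l_0$, the sum on the right is $\ell_R(s_R)\le\inf\ell_R+8\tau^2$ by lemma 1(c). For $l>l_0$, lemma 1(b) bounds it by $\sum_v\ell_v(q_p|_v)$, which equals $G_{l-1}$ because the children of $p$ partition $p$. Since $G_h=\ell_R(\hat\mu)$, adding over $l$ proves the lemma. ∎

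*Theorem 1.* For every hierarchy and every image $\lambda$, each of the following assertions holds with probability at least $1-\alpha$.

(a) With ties, simultaneously for all nodes $R$,
$$\sum_{z\in R}\big(\sqrt{\hat\lambda_z}-\sqrt{\lambda_z}\big)^2\le2\inf_{\theta>0}\sum_{z\in R}K(\lambda_z,\theta)+C(h+1)\kappa^2.$$

(b) With linear fits, simultaneously for all nodes $R$ on which $\lambda\le\Lambda$,
$$\|\hat\lambda-\lambda\|_R^2\le4\min_{g\in V}\|g-\lambda\|_R^2+C(h+1)\,d\,(\Lambda+\kappa)\,\kappa^2.$$

*Proof.* We begin with assertion (a). Let $Y'$ and $Y''$ be the totals of $X'$ and $X''$ over a node. Given $Y'+Y''$, the difference $Y'-Y''$ is a sum of that many independent random signs. If this total is positive, then
$$|\sqrt{Y'}-\sqrt{Y''}|\le|Y'-Y''|/\sqrt{Y'+Y''}.$$
By Hoeffding's inequality, a node fails to be concordant with probability at most $2e^{-\kappa}$.

For any $\theta>0$, the Poisson generating function gives
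$$E\exp\big[-\tfrac12\{\ell_z(\theta)-\ell_z(\mu_z)\}\big]=\exp\{-\tfrac12(\sqrt\theta-\sqrt{\mu_z})^2\}.$$
Because $\hat\mu$ is predictable, this identity can be applied conditionally to the pixels of $R$ in turn. Markov's inequality then shows that, except with probability $e^{-\kappa}$,
$$\sum_{z\in R}(\sqrt{\hat\mu_z}-\sqrt{\mu_z})^2\le\ell_R(\hat\mu)-\ell_R(\mu)+2\kappa.\tag{5}$$

It remains to bound $\inf\ell_R-\ell_R(\mu)$. This is $0$ if $\mu$ vanishes on $R$. Otherwise, let $\bar\mu$ be the mean of $\mu$ over $R$ and put $A=\sum_{z\in R}K(\mu_z,\bar\mu)$. Where $\mu_z>0$, let $y_z=\log(\mu_z/\bar\mu)\le\log N$. Summing over these pixels, we have
$$\ell_R(\bar\mu)-\ell_R(\mu)=\sum X''_zy_z,\qquad \sum\mu_zy_z=A.$$

Now $K(\mu_z,\bar\mu)=\mu_z(y_z-1+e^{-y_z})$, and $y-1+e^{-y}\ge y^2/\{2+\max(y,0)\}$ for all real $y$. With $t=1/(2+\log N)$, it follows that $t\sum\mu_zy_z^2\le A$. Since $e^x-1\le x+x^2$ for $x\le1$,
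$$\log E\exp\Big(t\sum X''_zy_z\Big)=\sum\mu_z(e^{ty_z}-1)\le2tA.$$
Hence, except with probability $e^{-\kappa}$,
$$\inf\ell_R-\ell_R(\mu)\le2A+(2+\log N)\kappa.\tag{6}$$

The exceptional events for all nodes have total probability at most $4Se^{-\kappa}\le\alpha$. Combine inequalities (5) and (6) with lemma 3, use $\log N\le\log S\le\kappa$ and multiply by $2$. The mean minimizes the sum of the divergences, so assertion (a) follows.

To prove assertion (b), consider only nodes on which $\lambda\le\Lambda$. Their descendants have the same property. Let $f$ be a fixed unit vector supported on such a node, and let $\xi$ be any of $X'-\mu$, $X''-\mu$ and $X'-X''$. Then
$$\log E\exp(t\langle f,\xi\rangle)\le\Lambda t^2\qquad\text{for }|t|\le1.$$
The choice $t^2=\kappa/(\Lambda+\kappa)$ gives
$$P(\langle f,\xi\rangle>\tau/\sqrt d)\le e^{-\kappa}.\tag{7}$$

Applying inequality (7) to an orthonormal basis of the fits shows that a node fails to be concordant with probability at most $2de^{-\kappa}$. Likewise, $|X'_z-\mu_z|\le\tau$ except with probability $2e^{-\kappa}$. Since $V$ contains the constants, $|\hat\mu_z-X'_z|\le\tau$. Outside these events we therefore have $|\hat\mu_z-\mu_z|\le2\tau$.

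From now on let $\xi=X''-\mu$, and let $g$ be the least squares fit to $\mu$ on $R$. By inequality (7), except with probability $e^{-\kappa}$,
$$2\langle\xi,\mu-g\rangle_R\le2\tau\|g-\mu\|_R\le\|g-\mu\|_R^2+\tau^2.\tag{8}$$

Put $b_z=(\hat\mu_z-\mu_z)\,1(|\hat\mu_z-\mu_z|\le2\tau)$ and $t=1/(2\tau^2)$. The image $b$ is predictable and $|tb_z|\le1$, so
$$E\exp\big(t\langle\xi,b\rangle_R-\Lambda t^2\|b\|_R^2/2\big)\le1.$$
As $\Lambda\le\tau^2$, we obtain, except with probability $e^{-\kappa}$,
$$2\langle\xi,b\rangle_R\le\tfrac12\|b\|_R^2+4\tau^2\kappa.\tag{9}$$

All the exceptional events together have probability at most $(2d+4)Se^{-\kappa}\le\alpha$. Outside them $b=\hat\mu-\mu$ on $R$, and lemma 3 gives
$$\|\hat\mu-\mu\|_R^2\le\|g-\mu\|_R^2+2\langle\xi,b\rangle_R+2\langle\xi,\mu-g\rangle_R+\Gamma.$$
Substituting inequalities (8) and (9), rearranging and multiplying by $4$ completes the proof. ∎

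## 4. Polygonal structures

We now construct a hierarchy of nearly linear size that contains strips of all lengths, widths and directions. Divide the image into left and right halves repeatedly until single columns are reached, and then divide each column into its pixels. Thus $h=L+1$, and every block other than a pixel is a dyadic interval $I$ of columns.

For each width $w=2^i$, $-5\le i\le L$, put $u=w/(L+2)$. Attach to $I$ the nodes $(w,I,a,b)$, where $a$ and $b$ are integers with
$$|a|,|b|\le4n/u,\qquad|a-b|\le65(L+2)|I|.$$
Such a node is a digital strip running from height $au$ to height $bu$.

If $I$ has halves $I_1$ and $I_2$, the children of the node are
$$(w,I_1,a,a^*)\quad\text{and}\quad(w,I_2,a^*,b),\qquad a^*=\lfloor(a+b)/2\rfloor.$$
These satisfy the same constraints. If $I=\{j\}$, the children are the pixels $(j,k)$ with $|k-au|\le w$. Nodes that contain no pixel are deleted.

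There are $O(NL^2/w)$ nodes of width $w$ at each scale. Each has at most two children, except that a node in a single column has at most $2w+1$. Summing over widths and scales gives
$$S=O(NL^3).\tag{10}$$

By a *polygon with $m$ edges* we mean a subset of the image square that is the closure of its interior and whose boundary consists of $m$ segments meeting only at end points. It need not be convex or connected, and it may have holes. Let $P^\circ$ be the set of pixels contained in $P$, and let $\bar P$ be the set of pixels whose centres lie in $P$.

*Lemma 4.* For every polygon $P$ with $m$ edges, there are at most $CmL^2$ nodes that are contained in $\bar P$ and cover $P^\circ$, with no pixel in more than $16$ of them.

The proof is given in Appendix A. The cover is used only in the analysis, and the estimator never has to find it.

*Theorem 2.* Use the hierarchy of strips with $\alpha=1/N$. The following assertions hold for every image $\lambda\in[0,\infty)^N$.

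(a) With ties, $\hat\lambda$ is computed in $O(NL^4)$ operations. With probability at least $1-1/N$, simultaneously for all $m$ and all polygons $P$ with $m$ edges,
$$\sum_{z\in P^\circ}\big(\sqrt{\hat\lambda_z}-\sqrt{\lambda_z}\big)^2\le32\inf_{\theta>0}\sum_{z\in\bar P}K(\lambda_z,\theta)+CmL^5.$$

(b) With linear fits, $\hat\lambda$ is computed in $O\{NL^3(L+d^3)\}$ operations. With probability at least $1-1/N$, simultaneously for all $m$ and all polygons $P$ with $m$ edges such that $\lambda\le\Lambda$ on $\bar P$,
$$\sum_{z\in P^\circ}(\hat\lambda_z-\lambda_z)^2\le64\min_{g\in V}\sum_{z\in\bar P}(g_z-\lambda_z)^2+Cmd(\Lambda+L)L^5.$$

*Proof.* The operation counts follow from lemma 2 and equation (10). Since $d\le N$, we have $\kappa=O(L)$. Add the bounds of theorem 1 over the nodes given by lemma 4, using the same $\theta$, or the same $g$, on each node. The errors are non-negative, and each pixel contributes to the approximation term at most $16$ times. The event of theorem 1 does not depend on $P$. ∎

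Because the bounds are simultaneous, $P$ may be drawn after the data have been inspected. Assertion (a) is unaffected by dark regions or by arbitrarily bright sources elsewhere. Adding the bounds over the cells of any triangulation, however thin its triangles are, gives a global oracle inequality for the pixels that lie wholly in a cell.

A term proportional to $m$ is unavoidable in the risk. To see this, take $m\le n$ and give intensity $1$ to the bottom row and to a uniformly random subset of $m$ specified pixels in the second row. Give intensity $2$ to all other pixels. Both level sets are polygons with $O(m)$ edges. Each of the $m$ pixels has Bayes risk at least $c$, since only its own count carries information on its intensity.

The next result gives two consequences, for curved objects and for oriented patterns.

*Corollary 1.* The following bounds hold on the respective events of theorem 2.

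(a) Suppose that $\lambda$ is constant on the pixel centres in a convex subset of the image with diameter $D\ge1$. With ties, the squared Hellinger error, summed over the pixels whose centres are at distance at least $2$ from the complement of the set, is at most $CD^{1/2}L^5$.

(b) Fix $\beta\ge\frac12$ and $\Lambda$, and let $V$ consist of the polynomials of degree less than $\beta$. Suppose that, for a triangle $P$ and an unknown unit vector $e$, we have $\lambda_z=f(e\cdot z/n)\le\Lambda$ on $\bar P$, where $f$ lies in a fixed Hölder ball of order $\beta$. Then the squared error on $P^\circ$ is $O(N^{1/(2\beta+1)}L^6)$, which is the one-dimensional rate up to logarithms.

*Proof.* For assertion (a), cut the boundary into $O(D^{1/2})$ arcs, each with length at most $D^{1/2}$ and interior turning at most $D^{-1/2}$. Each arc is within distance $1$ of its chord. The polygon formed by the chords therefore contains all the pixels in question, and theorem 2(a) applies to it.

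For assertion (b), put $\rho=2nN^{-1/(2\beta+1)}\ge2$ and intersect $P$ with the slabs $i\rho\le e\cdot x\le(i+2)\rho$ for integers $i$. This gives $O(N^{1/(2\beta+1)})$ polygons with at most five edges each. Every pixel of $P^\circ$ is contained in one of them, and no point lies in more than three. Taylor expansion bounds the total approximation error by $O\{N(\rho/n)^{2\beta}\}=O(N^{1/(2\beta+1)})$. Now add the bounds of theorem 2(b). ∎

## 5. Comparison with the Chinese restaurant process smoother

The estimator of White and Ghosal (2011) at a pixel is the total count multiplied by $L$ posterior mean split probabilities, one for each parent–child group on the path to the pixel. In a group with counts $Y_1,\ldots,Y_4$, this factor is an average of numbers
$$\frac{|G|+\sum_{i\in G}Y_i}{|G|\,(4+Y_1+Y_2+Y_3+Y_4)}\tag{11}$$
over sets $G$ of tied children. When the smoothing parameters are fixed, the averaging weights depend only on the four counts.

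Let $\tilde\lambda$ be the average of this estimator over all cyclic shifts, as in Coifman and Donoho (1995). On a parallelogram of constant bounded intensity, theorem 2(b) gives squared error $O(L^6)$. The risk of $\tilde\lambda$ can be polynomially larger.

*Theorem 3.* For all sufficiently large $n$ and any non-random smoothing parameters, there are an image with values in $[1,2]$ and a parallelogram $P$ such that $\lambda$ is constant on $\bar P$ and
$$E\sum_{z\in P^\circ}(\tilde\lambda_z-\lambda_z)^2\ge cn/L^3.$$

*Proof.* Let $E_0$ refer to the image $\lambda\equiv1$. By translation invariance, $r^2=E_0(\tilde\lambda_z-1)^2$ does not depend on $z$. If $r^2\ge1/n$, take this image and let $P$ be the whole square. We may thus assume that $r<n^{-1/2}$.

Fix a pixel $z$ and a shift, and let $\phi$ be the corresponding estimate. Put
$$Z=1+\max_B\big|X_B-|B|\big|\big/|B|^{1/2},$$
where $X_B$ is the count in $B$ and the maximum is over the $4L$ child blocks in the groups on the path to $z$. By expression (11), four times the factor for children of side $2^i$ is at most $4$, and it is at most $1+4Z/2^i$ when $2^i\ge2Z$. The total count is at most $NZ$. Hence $\phi\le CZ^3$. The standardized counts have bounded sixth moments, so $E_0\phi^2\le CL$.

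Consider the parallelograms
$$P=\{(x,y):\tfrac12\le x\le n+\tfrac12,\ |y-\beta_0-\beta_1x|\le2\},\qquad \beta_0\in[n/4,n/2],\quad\beta_1\in[0,\tfrac14].$$
Each has $|P^\circ|\ge n$, and $\bar P$ has at most five pixels in any column. Let $E_P$ refer to the image that equals $1+\delta$ on $\bar P$ and $1$ elsewhere, where $\delta=c_0L^{-3/2}$ for a small constant $c_0$.

The estimate $\phi$ depends only on the counts in $3L+1$ disjoint squares of the torus, namely $z$, its siblings and the siblings of its ancestors. For such a square $B$, put $\varepsilon_B=\delta|\bar P\cap B|/|B|$. The likelihood ratio of these counts and its linear part are
$$Q=\prod_B(1+\varepsilon_B)^{X_B}e^{-\varepsilon_B|B|},\qquad H=\sum_B\varepsilon_B(X_B-|B|).$$
With $\chi=\sum_B\varepsilon_B^2|B|\le25(3L+1)\delta^2\le1$, direct calculation gives
$$E_0(Q-1-H)^2=e^\chi-1-\chi\le\chi^2.$$

The pixels within each $B$ are exchangeable under $E_0$, so $E_0(\phi H)=\delta\sum_{y\in\bar P}\mathrm{cov}_0(\phi,X_y)$. Write $\gamma(z,y)=\mathrm{cov}_0(\tilde\lambda_z,X_y)$. Applying the Cauchy–Schwarz inequality and averaging over shifts, we obtain
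$$E_P\tilde\lambda_z\le1+r+\delta\sum_{y\in\bar P}|\gamma(z,y)|+C\delta^2L^{3/2}.\tag{12}$$

Bessel's inequality gives $\sum_y\gamma(z,y)^2\le r^2$. If $\beta_0$ and $\beta_1$ are drawn independently and uniformly, two given pixels $z$ and $y$ both belong to $\bar P$ with probability at most $C/\{n(1+|z-y|)\}$. Moreover $\sum_y(1+|z-y|)^{-2}\le CL$. By the Cauchy–Schwarz inequality, some $P$ therefore satisfies
$$\sum_{z,y\in\bar P}|\gamma(z,y)|\le CnrL^{1/2}.$$

For this $P$, inequality (12) gives
$$\sum_{z\in P^\circ}(\lambda_z-E_P\tilde\lambda_z)\ge n\delta-5nr-Cn\delta rL^{1/2}-Cn\delta^2L^{3/2}\ge n\delta/2,$$
provided that $c_0$ is small and $n$ is large. Since $|P^\circ|\le5n$, the sum of the squared biases is at least $n\delta^2/20$. ∎

## 6. Conclusions

The ties that a fast smoother can exploit need not be confined to siblings in a quad tree. Up to constants and logarithmic terms, one nearly linear time estimator performs inside every polygon as if the outline had been supplied, whatever the rest of the image contains. For ties this needs no upper or lower bound on the intensity. Theorem 1 makes no use of planar geometry, so it applies equally to hierarchies of regions in space, time or photon energy.

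The results have limitations. Theorem 2 says nothing about the pixels that the boundary of the polygon crosses. The estimator is randomized, is not a posterior mean and does not preserve the photon flux exactly. The constants and the powers of $L$ have not been optimized, and we make no claim about performance at practical image sizes. Finally, theorem 3 does not cover smoothing parameters that are estimated from the same data.

## Appendix A: Proof of lemma 4

We first show that the digital strips follow straight lines. Let $I$ begin at column $j_0$. Let $g$ be an affine function with absolute slope at most $64w$, such that $|g|\le3n$ at $j_0$ and at $j_0+|I|$. Then
$$a=\lfloor g(j_0)/u\rfloor,\qquad b=\lfloor g(j_0+|I|)/u\rfloor$$
satisfy the constraints of Section 4. Their rounding errors are less than $1$, and each halving increases the largest error by at most $\frac12$. In column $j$, the centre of the strip is therefore within $(1+L/2)u=w/2$ of $g(j)$. The resulting node $R$ satisfies
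$$\{(j,k):j\in I,\ |k-g(j)|\le w/2\}\subset R\subset\{(j,k):j\in I,\ |k-g(j)|\le3w/2\},\tag{13}$$
where $(j,k)$ ranges over pixels.

The vertical decomposition of $P$ (de Berg *et al.* (2008), chapter 6) gives $O(m)$ disjoint trapezoids
$$\{(x,y):x_0\le x<x_1,\ g_-(x)<y<g_+(x)\}.$$
They lie in $P$ and cover its interior, and their upper and lower sides lie on edges of $P$. Fix one trapezoid and let $J$ be the set of its columns. We must cover the pixels of $P^\circ$ whose centres lie in it.

Call a dyadic interval $I$ *interior* if it remains in $J$ when it is extended by $2|I|$ columns on each side. The maximal interior intervals are disjoint and cover all except at most four columns of $J$. By maximality, each lies within $6|I|$ of an end of $J$, so there are $O(L)$ of them.

Fix such an interval $I$ and put $G=g_+-g_-$. For $j,j'\in I$, we have $3G(j')-2G(j)=G(3j'-2j)\ge0$, and so
$$G(j)\le\tfrac32G(j').\tag{14}$$

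Let $(j,k)$, $j\in I$, be a pixel to be covered. By symmetry suppose that the lower side is vertically nearer, and put $\rho=k-g_-(j)\le G(j)/2$. The lower side extends across the whole column, and the pixel lies above it. If $s$ is the slope of that side, it follows that $\rho\ge(1+|s|)/2$.

Choose the power of two $w$ with $16w\le\rho<32w$. Then $2^{-5}\le w\le n$ and $|s|\le64w$. Choose $i\in\{16,\ldots,32\}$ with $|\rho-iw|\le w/2$, and apply expression (13) to $g=g_-+iw$.

The node obtained contains $(j,k)$. In any column $j'\in I$, its pixel centres lie above $g_-$ by between $7\rho/8$ and $9\rho/8$. By inequality (14), $9\rho/8\le27G(j')/32$. All these centres therefore lie in the trapezoid.

The nodes used for $I$ are indexed by the side, $w$ and $i$, so there are $O(L)$ of them. A pixel at vertical distance $\rho'$ from the side can belong to such a node only if $|\rho'/w-i|\le\frac32$. This allows at most two values of $w$, and at most four values of $i$ for each. Counting both sides, no pixel belongs to more than $16$ nodes.

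In each of the remaining columns $j$, let $k_1$ and $k_2$ be the lowest and highest rows to be covered, if there are any. Repeat the argument with $I=\{j\}$, $g_-\equiv k_1-\frac12$ and $g_+\equiv k_2+\frac12$.

Nodes used for different intervals or different trapezoids are disjoint. The total number of nodes is $O(mL^2)$, which proves the lemma. ∎
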